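# Lower bounds for approximate norm descent methods on constrained monotone systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate norm descent methods for a constrained system $F(x)=0$, $x\in\Omega$, let $\|F\|$ grow by at most a factor $1+\eta_k$ at iteration $k$, where the tolerances $\eta_k$ are summable. We give a strongly monotone linear system with three unknowns and one bound on which projected residual steps fail for every summable tolerance sequence, every choice of real steplengths and every starting point off one half-line. We then show that positive tolerances allow such steps to solve all solvable, Lipschitz, strongly monotone problems if and only if the tolerances are not summable. If they also tend to zero, the best worst-case asymptotic rate is $\exp(-c\sum_{j<k}\eta_j)$ with $c\sim4\nu$ as $\nu\to0$, where $\nu$ is the cosine of the operator angle of $F$. Finally, we consider zero-respecting methods, which include projected Newton steps and projected Broyden steps with a diagonal initial matrix. On box-constrained strongly convex gradient systems of dimension $n$ and large condition number $\kappa$, they need a total tolerance of order $n\log\kappa$ in the worst case.

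**Keywords:** nonlinear systems of equations, bound constraints, nonmonotone linesearch, lower bounds.

**AMS Subject Classification:** 65H10, 90C56, 90C60.

## 1 Introduction

Derivative-free methods for nonlinear equations usually measure progress by the norm of the residual, and allow this norm to grow occasionally. This paper asks how much growth must be allowed when there are constraints. We consider the problem

$$F(x)=0,\qquad x\in\Omega, \tag{1}$$

where $\Omega\subseteq\mathbb R^n$ is closed and convex and $F:\Omega\to\mathbb R^n$ is continuous. The methods of interest generate feasible iterates satisfying the *approximate norm descent* condition

$$\|F(x_{k+1})\|\le(1+\eta_k)\|F(x_k)\|,\qquad \eta_k>0. \tag{2}$$

It is customary to require

$$\sum_{k=0}^\infty\eta_k<\infty. \tag{3}$$

Li and Fukushima [8] used (2)–(3) to globalize Broyden's method without constraints. Morini, Porcelli and Toint [11] extended the approach to (1) with their PAND algorithm. They proved convergence to a solution under several sets of conditions. Those on the Jacobian assume either that the projection is eventually inactive or that the limit of the iterates is an interior point. One might hope to remove these assumptions for strongly monotone problems, perhaps with better steplengths or more generous tolerances. Indeed, such problems are solved at a linear rate by the classical projection method with a small constant step [4, §12.1].

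We show that this cannot be done, and we measure the obstruction.

- On one linear system in $\mathbb R^3$, no sequence of projected residual steps satisfying (2)–(3) approaches the solution, unless it starts on a particular half-line (Theorem 3.3). The steplengths may have either sign and may be chosen with full knowledge of the problem.
- For solvable, Lipschitz, strongly monotone problems, the worst-case progress of residual steps is governed by the partial sums of the tolerances. For nonsummable tolerances tending to zero, we prove lower and upper bounds whose constants agree in the ill-conditioned limit (Theorems 3.4 and 4.2).
- Broyden and Newton directions do not remove the obstruction when the dimension grows, even if the Jacobian is symmetric positive definite and the solution is interior (Theorem 5.1).

Section 2 reviews earlier results and fixes the setting. Section 3 contains the lower bounds for residual steps, and Section 4 gives a derivative-free algorithm that matches them. Section 5 treats more general directions. Section 6 lists some remaining questions.

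### 1.1 Notations

The norm $\|\cdot\|$ is Euclidean, $P$ is the projection onto $\Omega$, and $N_\Omega(x)$ is the normal cone to $\Omega$ at $x$. We write $(x)_i$ for a component of $x$, $F_k$ for $F(x_k)$, $J$ for the Jacobian of $F$, and $A_S=(A+A^T)/2$. For real $a$ we set $a^+=\max(a,0)$ and $a^-=\max(-a,0)$. A sequence of iterates stops if it reaches a solution. Auxiliary symbols are local to each of Sections 3–5.

## 2 Preliminaries

An iteration of PAND has the form

$$x_{k+1}=P(x_k\pm\lambda_kB_k^{-1}F_k), \tag{4}$$

where $B_k$ is invertible. The sign and $\lambda_k\in(0,1]$ are selected by a linesearch that has a sufficient decrease parameter $\alpha$ and enforces (2). In the variant PAND-BR, $B_k$ is obtained from the identity by Broyden updates and restarts. In PAND-SR, it is a multiple of the identity, as in the spectral residual method [7]. Thus PAND-SR generates what we call a *residual sequence*:

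$$x_0\in\Omega,\qquad x_{k+1}=P(x_k-t_kF_k),\qquad t_k\in\mathbb R. \tag{5}$$

Under (3), $\{\|F_k\|\}$ converges. If $\{B_k^{-1}\}$ is bounded, the PAND iterates also converge to some $x^*$ [11, Theorems 4.2 and 4.3]. When $J$ is Lipschitz, [11, Theorem 5.2] gives $F(x^*)=0$ for PAND-SR if $J_S(x^*)$ is definite with condition number below $1/\alpha$ and if the projection and the steplength safeguards are eventually inactive. For inexact Newton steps, [11, Theorem 5.4] gives the same conclusion when $x^*$ is interior.

Marini, Morini and Porcelli [9] later gave an iteration complexity bound for related projected Quasi-Newton methods. The unconstrained theory of PAND-SR was developed further in [10] and, with a modified linesearch, in [12]. For unconstrained strongly monotone systems, Grapiglia and Chorobura [5] obtained derivative-free nonmonotone methods that need $O(|\log\epsilon|)$ evaluations. It is classical that projection can destroy the descent property of a direction [1]. That observation concerns a single step, however, and does not exclude recovery through a nonmonotone rule. We know of no earlier lower bound on the total tolerance in (2) that holds for all steplengths.

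We work with the following class of problems.

**Assumption 2.1** *Problem (1) has a solution $\bar x$. There are $\mu,L>0$ and $\nu\in(0,1)$ such that, for all $x,x'\in\Omega$, the vectors $s=x'-x$ and $y=F(x')-F(x)$ satisfy*

$$s^Ty\ge\mu\|s\|^2,\qquad \|y\|\le L\|s\|,\qquad s^Ty\ge\nu\|s\|\|y\|. \tag{6}$$

The first two inequalities imply the third whenever $\nu\le\mu/L$, so the third only names a conditioning parameter. For a linear map on $\mathbb R^n$, its best value is the cosine of Gustafson's operator angle [6].

For a sequence of iterates, define

$$\Delta_k=\log\frac{\|F_{k+1}\|}{\|F_k\|},\qquad V_k=\sum_{j<k}\Delta_j^+,\qquad D_k=\log\frac{\|F_0\|}{\|F_k\|},\qquad S_k=\sum_{j<k}\eta_j. \tag{7}$$

We call $V_k$ the *total ascent* and $D_k$ the *net descent*. Condition (2) implies $V_k\le S_k$, and we always have

$$\sum_{j<k}\Delta_j^-=V_k+D_k. \tag{8}$$

## 3 Lower bounds for residual steps

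Our examples have two free variables on which $F$ is close to a multiple of a quarter turn. As is well known, real steplengths can then reduce these variables only through many revolutions. We add a bounded third variable whose residual oscillates with the angle of rotation. Each revolution will cost a fixed amount of ascent.

### 3.1 A family of problems in three variables

Write $x=(w,z)\in\mathbb C\times\mathbb R$, with $w=(x)_1+\mathrm i(x)_2=|w|e^{\mathrm i\phi}$. Let $\ell,N>0$, let $\gamma$ be a $2\pi$-periodic $C^2$ function, and let $\bar z\in[0,\infty]$. Set

$$F(w,z)=\big(\zeta w,\ z+\ell|w|\gamma(\phi)\big),\qquad \zeta=\frac{\ell(1-\mathrm iN)}{\sqrt{1+N^2}},\qquad \Omega=\{x:0\le z\le\bar z\}. \tag{9}$$

The only zero of $F$ is the origin. Define

$$h(v)=\tfrac12\log(1+v^2),\qquad \omega=\frac{\gamma^+(\gamma')^-}{1+\gamma^2},\qquad \bar\omega=\frac1{2\pi}\int_0^{2\pi}\omega(\phi)\,d\phi. \tag{10}$$

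Thus $\omega=-(h\circ\gamma)'$ where $\gamma>0$ and $\gamma'<0$, and $\omega=0$ elsewhere. Let $C_\omega\ge1$ be a Lipschitz constant for $\omega$. We suppose that

$$\ell\le\tfrac12,\qquad \ell\max|\gamma'|\le\tfrac15,\qquad \Theta\stackrel{\rm def}{=}N\bar\omega>C_\omega. \tag{11}$$

Consider any residual sequence with $w_0\ne0$. Then $w_{k+1}=(1-t_k\zeta)w_k$, which never vanishes because $\zeta$ is not real. Write $1-t_k\zeta=R_ke^{\mathrm i\psi_k}$, using the principal argument, and choose the arguments of the $w_k$ so that $\phi_{k+1}=\phi_k+\psi_k$. Note that $\psi_k$ has the sign of $t_k$.

The points $1-t\zeta$ lie on the line $R(\cos\psi+N^{-1}\sin\psi)=1$. Along this line, $\log R$ is a function of $\psi$ with value $0$ and derivative $-1/N$ at $\psi=0$. Its second derivative is $\sec^2(\psi-\arctan(1/N))\ge1$. Therefore

$$e_k\stackrel{\rm def}{=}\log R_k+\frac{\psi_k}{N}\ge\frac{\psi_k^2}{2}. \tag{12}$$

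Finally, let $\xi_k=z_k/(\ell|w_k|)$, $g_k=\gamma(\phi_k)$ and $v_k=\xi_k+g_k$. From (5) and (9),

$$\|F_k\|=\ell|w_k|e^{h(v_k)},\qquad 0\le\xi_{k+1}\le\frac{(\xi_k-t_kv_k)^+}{R_k}. \tag{13}$$

By (8), we may bound the total ascent by counting descent. This is convenient because negative steplengths then need no analysis.

**Lemma 3.1** *Let (11) hold. Every residual sequence for (9) with $w_0\neq0$ satisfies*

$$\int_{\phi_k}^{\phi_{k+1}}\omega(\phi)\,d\phi\le\Delta_k^-+C_\omega e_k\qquad\text{for all }k. \tag{14}$$

**Proof.** Write $t=t_k$. If $t\le0$, the integral is nonpositive and (14) holds. If $t>0$ and $\omega$ vanishes somewhere in $[\phi_k,\phi_{k+1}]$, the integral is at most $C_\omega\psi_k^2/2$, and (14) follows from (12).

In the remaining case, $\gamma$ is positive and decreasing on this interval. Hence $g_k>g_{k+1}>0$, and the integral equals $h(g_k)-h(g_{k+1})$. We claim that

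$$h(g_k)-h(g_{k+1})\le h(v_k)-h(v_{k+1}). \tag{15}$$

This gives (14), since by (13) the right-hand side equals $-\Delta_k+\log R_k\le\Delta_k^-+e_k$.

If $\xi_{k+1}=0$, then $v_{k+1}=g_{k+1}$ and $v_k\ge g_k>0$, so (15) holds. Suppose that $\xi_{k+1}>0$. Then $tv_k<\xi_k<v_k$ by (13), so $t<1$. Since $|\zeta|=\ell\le1/2$, we get $R_k\ge1-t/2$ and $\psi_k\le\tan\psi_k\le2\ell t$. Using $\xi_k\le v_k$, we find

$$\xi_{k+1}\le\frac{\xi_k-tv_k}{1-t/2}\le\xi_k-\frac t2v_k,$$

and hence

$$0<v_{k+1}\le\Big(1-\frac t2\Big)v_k-(g_k-g_{k+1}).$$

If $v_k\le1$, we use $v_k\ge g_k$ and the fact that $h$ is increasing and convex on $[0,1]$:

$$h(v_k)-h(v_{k+1})\ge h(v_k)-h\big(v_k-(g_k-g_{k+1})\big)\ge h(g_k)-h(g_{k+1}).$$

If $v_k>1$, we use that $h(v)-h((1-t/2)v)$ increases with $v>0$ and that $h'\ge2/5$ on $[1/2,1]$:

$$h(v_k)-h(v_{k+1})\ge h(1)-h(1-t/2)\ge t/5.$$

On the other hand, $h'\le1/2$ and (11) give $h(g_k)-h(g_{k+1})\le\frac12\psi_k\max|\gamma'|\le t/5$. This proves (15). □

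**Lemma 3.2** *Let (11) hold. Every residual sequence for (9) with $w_0\ne0$ satisfies*

$$D_k\le h(v_0)+\frac{V_k+h(v_0)+2\pi\bar\omega}{\Theta-1}\qquad\text{for all }k. \tag{16}$$

**Proof.** Let $W_k=\log(|w_0|/|w_k|)$ and $E_k=\sum_{j<k}e_j\ge0$. Summing the definition of $e_j$ gives $\phi_k-\phi_0=N(W_k+E_k)$. Since $\omega$ is nonnegative and periodic,

$$\int_{\phi_0}^{\phi_k}\omega(\phi)\,d\phi\ge2\pi\bar\omega\Big\lfloor\frac{\phi_k-\phi_0}{2\pi}\Big\rfloor\ge\Theta(W_k+E_k)-2\pi\bar\omega .$$

By (14) and (8), the same integral is at most $V_k+D_k+C_\omega E_k$. As $\Theta>C_\omega$, it follows that $\Theta W_k\le V_k+D_k+2\pi\bar\omega$. Moreover, $D_k\le W_k+h(v_0)$ by (13). Hence $(\Theta-1)W_k\le V_k+h(v_0)+2\pi\bar\omega$, and (16) follows. □

### 3.2 A linear counterexample

Consider the problem

$$F(x)=Ax,\qquad A=\begin{pmatrix}1&40&0\\-40&1&0\\40&0&800\end{pmatrix},\qquad \Omega=\{x:(x)_3\ge0\}. \tag{17}$$

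The eigenvalues of $A_S$ are $1$ and the roots of $s^2-801s+400$. They lie in $(0.49,801)$, so Assumption 2.1 holds.

**Theorem 3.3** *Let $\{x_k\}$ be a residual sequence for (17) with $((x_0)_1,(x_0)_2)\ne(0,0)$. Then, for all $k$,*

$$\|F_k\|\ge\frac{c_0}{\sqrt2}\,e^{-V_k}\|F_0\|,\qquad c_0=\frac{(F_0)_1^2+(F_0)_2^2}{\|F_0\|^2}>0. \tag{18}$$

*In particular, under (2)–(3) the iterates stay bounded away from the solution. Under (2) with $\eta_k\to0$, they cannot converge to it R-linearly.*

**Proof.** Dividing $F$ by $800$ only rescales the steplengths. It gives (9) with

$$N=40,\qquad \ell=\frac{\sqrt{1601}}{800},\qquad \gamma(\phi)=K\cos\phi,\qquad K=\frac{40}{\sqrt{1601}}<1.$$

Here $\omega=-(h\circ\gamma)'$ on $[0,\pi/2]$, and $\omega=0$ on $[\pi/2,2\pi]$. Since $|h''|\le1$ and $|h'(v)|\le|v|$, we have $|(h\circ\gamma)''|\le K^2\sin^2\phi+K^2\cos^2\phi<1$. We may therefore take $C_\omega=1$. Furthermore,

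$$2\pi\bar\omega=h(K)=\tfrac12\log\tfrac{3201}{1601}\in\big(0.34,\tfrac12\log2\big).$$

Thus $\Theta>2$ and (11) holds. Lemma 3.2 gives $D_k\le V_k+2h(v_0)+\frac12\log2$. This is (18), because $e^{-2h(v_0)}=c_0$ by (13). The last two claims follow from $V_k\le S_k$. □

If $(x_0)_3=0$, then $c_0>1/2$. With $\eta=\sum_k\eta_k$, the upper bound of [11, Theorem 4.2(i)] then has a counterpart from below:

$$\tfrac13e^{-\eta}\|F_0\|\le\|F_k\|\le e^{\eta}\|F_0\|.$$

So no choice of parameters makes PAND-SR even locally convergent on (17). The condition number of $A_S$ is less than $1700$, whereas $1/\alpha=10^4$ in the experiments of [11], and the steplength safeguards used there are never active on this problem. The only hypothesis of [11, Theorem 5.2] that fails is that the projection is eventually inactive.

The failure persists if the first two variables are confined to a rectangle with $0$ in its interior. Projection onto this rectangle preserves $w_k\ne0$. If $\|F_k\|\to0$, the additional bounds are eventually inactive, and Theorem 3.3 applied to a tail of the sequence contradicts (3). After a translation, this covers the nonnegative orthant with solution $(1,1,0)^T$.

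### 3.3 Dependence on the conditioning

We now choose $\gamma$ to make the ascent as large as possible for a given $\nu$.

**Theorem 3.4** *For each $\varepsilon>0$ there is $\nu_0>0$ with the following property. For each $\nu\in(0,\nu_0]$ there is a map $F$ satisfying Assumption 2.1 with this $\nu$ on $\Omega=\{x\in\mathbb R^3:(x)_3\ge0\}$, such that every residual sequence with $((x_0)_1,(x_0)_2)\ne(0,0)$ satisfies*

$$D_k\le(4+\varepsilon)\,\nu\,V_k+C\qquad\text{for all }k. \tag{19}$$

*The constant $C$ depends only on $F$ and $x_0$. If $4+\varepsilon$ is replaced by $26$, then $F$ can be taken linear.*

**Proof.** First fix any $\gamma$ with $\bar\omega>0$, and let $G^2=1+\max(\gamma^2+(\gamma')^2)$. For $\nu<1/G$, choose $\ell$ and $N$ in (9) by

$$\ell=\nu/G,\qquad \sqrt{1+N^2}=1/(\nu G).$$

Then $\operatorname{Re}\zeta=\nu^2$. The function $w\mapsto|w|\gamma(\phi)$ has Lipschitz constant $\sqrt{G^2-1}$. Hence the map $x-F(x)=((1-\zeta)w,-\ell|w|\gamma(\phi))$ has squared Lipschitz constant at most

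$$|1-\zeta|^2+\ell^2(G^2-1)=1-2\nu^2+\ell^2G^2=1-\nu^2.$$

In the notation of (6), this says that $\|s-y\|^2\le(1-\nu^2)\|s\|^2$, and so

$$2s^Ty\ge\|y\|^2+\nu^2\|s\|^2\ge2\nu\|s\|\|y\|.$$

Assumption 2.1 therefore holds with $\mu=\nu^2/2$, $L=2$ and the given $\nu$. As $\nu\to0$, we have $\ell\to0$ and $\nu\Theta\to\bar\omega/G$, while $C_\omega$ is fixed. Thus (11) holds for small $\nu$. For any $c>G/\bar\omega$ and all sufficiently small $\nu$, Lemma 3.2 gives $D_k\le c\nu V_k+C$.

The choice $\gamma=\cos$ makes $F$ linear and gives $G/\bar\omega=4\sqrt2\pi/\log2<26$.

For the first claim, smooth a triangular wave to obtain a $2\pi$-periodic $C^\infty$ function $\gamma_0$ such that $|\gamma_0'|\le1$ and the mean $m_0$ of $(\gamma_0')^-$ exceeds $2/(4+\varepsilon)$. For an integer $M$, take $\gamma(\phi)=1+\gamma_0(M^2\phi)/M$. As $M\to\infty$, we have $\gamma\to1$ uniformly, $\bar\omega/M\to m_0/2$ and $G\le M+O(1)$. Fixing $M$ large enough gives $G/\bar\omega<4+\varepsilon$. □

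The proof also applies with $\bar z=0$. On that plane, (6) holds with $\mu=\nu^2$ and $L=\ell G=\nu$. Thus, if feasible sets with empty interior are admitted, as they are in [11], the example can be chosen with $\mu/L=\nu$.

## 4 An algorithm attaining the bound

We now show that the constant $4$ in (19) cannot be reduced. The following method uses no derivatives and none of the constants in (6). It takes a short step and, when that step is rejected, finds a shorter one that uses almost all of the tolerance.

> **Algorithm 4.1**
>
> Given $x_0\in\Omega$ and a positive sequence $\{\eta_k\}$.
>
> For $k=0,1,2,\ldots$ do
>
> 1. If $F_k=0$, stop. Otherwise define $Q_k(t)=\|F(P(x_k-tF_k))\|/\|F_k\|$.
> 2. If $Q_k(\sqrt{\eta_k})\le1+\eta_k$, set $t_k=\sqrt{\eta_k}$.
> 3. Otherwise find by bisection $t_k\in(0,\sqrt{\eta_k})$ such that
> $$1+\frac{\eta_k}{1+\eta_k}\le Q_k(t_k)\le1+\eta_k. \tag{20}$$
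> 4. Set $x_{k+1}=P(x_k-t_kF_k)$.

In Step 3, $Q_k(0)=1$ lies below the interval in (20) and $Q_k(\sqrt{\eta_k})$ lies above it. Under Assumption 2.1, $Q_k$ is $L$-Lipschitz. Bisection therefore terminates, after $O(\log(1/\eta_k))$ evaluations as $\eta_k\to0$. Every step satisfies (2).

The analysis uses the *tangent residual*

$$r(x)=\min\{\|F(x)+u\|:u\in N_\Omega(x)\},$$

which Cai, Oikonomou and Zheng [2] used as a potential for the extragradient method. For $u\in N_\Omega(x)$, Assumption 2.1 gives

$$(F(x)+u)^T(x-\bar x)\ge F(x)^T(x-\bar x)\ge\nu\|F(x)\|\|x-\bar x\|.$$

Consequently,

$$\nu\|F(x)\|\le r(x)\le\|F(x)\|. \tag{21}$$

**Lemma 4.1** *Let Assumption 2.1 hold and set $a=(1-\nu)/(2\nu)$. For a step (5) with $F_k\ne0$ and $0<t_k\le1/(2L)$, there is $\delta_k\ge\mu t_k$ such that*

$$r(x_{k+1})\le r(x_k)\exp\big(-\delta_k+L^2t_k^2/2\big), \tag{22}$$

$$\Delta_k^+\le\nu a\big(\Delta_k+(a+1)\delta_k\big)+O(t_k^2). \tag{23}$$

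*The implied constant depends only on $L$ and $\nu$.*

**Proof.** Write $t=t_k$, $s=x_{k+1}-x_k$ and $y=F_{k+1}-F_k$. By the characterization of the projection, $-F_k-s/t\in N_\Omega(x_{k+1})$. If $s=0$, this gives $r(x_k)=0$, contrary to (21). So $s\ne0$, and we set $\delta_k=t\,s^Ty/\|s\|^2\ge\mu t$. The same inclusion yields

$$\|s\|^2\le-tF_k^Ts,\qquad r(x_{k+1})\le\|y-s/t\|. \tag{24}$$

Since $u^Ts\le0$ for all $u\in N_\Omega(x_k)$, the first inequality gives $\|s\|\le t\,r(x_k)$. The second then gives $r(x_{k+1})^2\le r(x_k)^2(1-2\delta_k+L^2t^2)$, which implies (22).

Let $\varphi$ be the angle between $-F_k$ and $s$. By (24), $\|s\|=\theta t\|F_k\|\cos\varphi$ for some $\theta\in(0,1]$. By (6), $y=(\delta_k/t)(s+s_\perp)$, where $s_\perp$ is orthogonal to $s$ and $\|s_\perp\|^2\le(\nu^{-2}-1)\|s\|^2$. Hence, for some $\tau$ with $1+\tau^2\le\nu^{-2}$,

$$q\stackrel{\rm def}{=}\frac{F_k^Ty}{\|F_k\|^2}=\theta\delta_k\cos\varphi\,(\tau\sin\varphi-\cos\varphi)=\frac{\theta\delta_k}{2}\,(\tau\sin2\varphi-\cos2\varphi-1).$$

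It follows that $-(a+1)\delta_k\le q\le a\delta_k$. On this interval, the convex function $q\mapsto q^+$ lies below its chord. Since $2a+1=1/\nu$, this reads

$$q^+\le\nu a\big(q+(a+1)\delta_k\big).$$

Finally, $\|y\|\le Lt\|F_k\|$, so $\Delta_k=\frac12\log(1+2q+\|y\|^2/\|F_k\|^2)=q+O(t^2)$. This proves (23). □

**Theorem 4.2** *Let Assumption 2.1 hold, and suppose that $\eta_k\to0$ and $\sum_k\eta_k=\infty$. Then Algorithm 4.1 either stops at $\bar x$ or converges to it with*

$$\liminf_{k\to\infty}\frac{D_k}{S_k}\ge\frac{4\nu}{(1-\nu)^2}. \tag{25}$$

**Proof.** Suppose that the algorithm does not stop. Since $t_k\le\sqrt{\eta_k}\to0$, Lemma 4.1 applies for all large $k$. Put $\delta_k=0$ for the finitely many other indices, and let $T_k=\sum_{j<k}\delta_j$.

If $t_k$ comes from Step 2, then $\eta_k=t_k^2$. If it comes from Step 3, then (20) gives $\eta_k/(1+\eta_k)\le Lt_k$ and $\Delta_k\ge\eta_k-O(\eta_k^2)$. In both cases,

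$$\eta_k=O(t_k),\qquad \eta_k\le\Delta_k^++O(t_k^2). \tag{26}$$

Since $\delta_k\ge\mu t_k$ for large $k$, we deduce that $T_k\to\infty$ and $\sum_{j<k}t_j^2=o(T_k)$. Now (21) and (22) give $D_k\ge T_k-o(T_k)$. Thus $F_k\to0$, and $x_k\to\bar x$ by (6). Summing (23) and (26), and using $\sum_{j<k}\Delta_j=-D_k$, we obtain

$$S_k\le\nu a\big((a+1)T_k-D_k\big)+o(T_k)\le\big(\nu a^2+o(1)\big)D_k.$$

Since $\nu a^2=(1-\nu)^2/(4\nu)$, this is (25). □

**Corollary 4.3** *For a positive sequence $\{\eta_k\}$, the following are equivalent.*

*(i) For every problem satisfying Assumption 2.1 and every $x_0\in\Omega$, some residual sequence satisfying (2) reaches or converges to the solution.*

*(ii) $\sum_k\eta_k=\infty$.*

**Proof.** Theorem 3.3 shows that (i) implies (ii). Conversely, suppose (ii). Split the indices into consecutive finite blocks on each of which $\min(\eta_k,1)$ sums to at least one, and divide these terms by $j$ on the $j$th block. The resulting tolerances are at most $\eta_k$, tend to zero and are not summable. Apply Theorem 4.2 to them. □

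Thus the tolerances admitted by (3) are exactly those for which (i) fails. For nonsummable tolerances tending to zero, Theorems 3.4 and 4.2 place the best worst-case value of $\liminf D_k/S_k$ between $4\nu/(1-\nu)^2$ and $(4+o(1))\nu$ as $\nu\to0$. For instance, with $\eta_k=1/(k+1)$ the best worst-case rate is polynomial in $1/k$, with an exponent asymptotic to $4\nu$.

## 5 Lower bounds for Quasi-Newton and Newton steps

A Newton step solves (17) at once, so general matrices $B_k$ require another example. We adapt the zero-respecting sequences and the chain technique of Carmon, Duchi, Hinder and Sidford [3]. There the chain is used to count iterations. Here it forces the iterates to visit regions of low and high residual alternately.

Let $\Omega$ be a box and let $F$ be differentiable. An index $i$ is *idle* at $x$ if $(F(x))_i=0$ and the off-diagonal entries in row $i$ and column $i$ of $J(x)$ vanish. A feasible sequence is *zero-respecting* if $(x_{k+1})_i=(x_0)_i$ whenever $i$ is idle at each of $x_0,\ldots,x_k$. The other components are restricted only by feasibility.

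Iteration (4) is zero-respecting provided that the off-diagonal entries in row and column $i$ of $B_k$ vanish for every such $i$. This holds for diagonal $B_k$ and for $B_k=J(x_k)$. By induction it also holds for Broyden's update from a diagonal matrix, with or without diagonal restarts. Indeed, with $s=x_{k+1}-x_k$ the update is a multiple of $(F_{k+1}-F_k-B_ks)s^T$, and both factors vanish at every index that is idle at $x_0,\ldots,x_{k+1}$. Both PAND-SR and PAND-BR are therefore covered.

**Theorem 5.1** *There are absolute constants $c,\kappa_0>0$ with the following property. For every $\kappa\ge\kappa_0$ and $n=3m$, there are a bounded box $\Omega\subset\mathbb R^n$, a point $x_0$ and a $C^\infty$ gradient map $F$ such that*

*(i) $\frac12I\preceq J(x)\preceq\frac\kappa2I$ for all $x\in\mathbb R^n$;*

*(ii) both $x_0$ and the zero of $F$ lie in the interior of $\Omega$;*

*(iii) every zero-respecting sequence from $x_0$ with $\inf_k\|F_k\|=0$ satisfies*

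$$\sup_kV_k\ge\frac n6\log(c\kappa). \tag{27}$$

*In particular, no zero-respecting sequence from $x_0$ satisfying (2) can approach the solution if $\sum_k\eta_k<\frac n6\log(c\kappa)$.*

**Proof.** *Construction.* Fix a nondecreasing $C^\infty$ function $\chi$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Set

$$C_1=3\max|\chi'|+\max|\chi''|,\qquad b=8C_1,$$

$$\Psi(s)=\int_{-\infty}^s\chi(\tau)\,d\tau,\qquad g(u,v)=2\big(1-\chi(u/b)\big)\chi(v).$$

Note that $b>2$. Fix $\epsilon>0$ with $\epsilon\sup\|\nabla^2g\|\le1/4$. These choices do not depend on $n$ or $\kappa$. Let $K\ge\max(1,\sqrt{2/\epsilon})$ be a parameter, and let $\sigma_j=(Kb^2)^{-j}$.

Write $x=(u_1,v_1,z_1,\ldots,u_m,v_m,z_m)$. The starting point $x_0=(d_1,\ldots,d_n)$ is given by

$$(u_j,v_j,z_j)=(b\sigma_j,\sigma_j,0),\qquad j=1,\ldots,m.$$

Let $\Omega$ be any bounded box that contains $0$ and $x_0$ in its interior and has lower bound $-\sigma_j/K$ on each $z_j$.

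Call the indices of the $u_j$ and $v_j$ *gated*, and put $\rho_i=bd_i/2$ for each of them. Let $\|x\|_{(i)}$ be the Euclidean norm of the first $i$ components of $x$. Define

$$G_i(x)=d_i(x)_i\,\chi\Big(\frac{\|x\|_{(i)}}{\rho_i}\Big),\qquad H_j(x)=\epsilon\sigma_j^2\,\Psi\Big(\frac{Kz_j}{\sigma_j}+g\Big(\frac{u_j}{\sigma_j},\frac{v_j}{\sigma_j}\Big)\Big),$$

$$f_0(x)=\tfrac12\|x\|^2-\sum_{i\ {\rm gated}}G_i(x),\qquad F=\nabla\Big(f_0+\sum_{j=1}^mH_j\Big).$$

All $G_i$ and $H_j$ vanish near the origin. Hence $\nabla f_0(0)=F(0)=0$, which gives (ii).

We say that gate $i$ is *closed* at $x$ if $\|x\|_{(i)}\ge\rho_i$. At such a point, $G_i$ agrees to all orders with the linear function $d_i(x)_i$. For gated $i<l$ we have $d_l\le d_i/b$, and therefore

$$(x)_i=d_i\quad\Longrightarrow\quad\text{every gate }l>i\text{ is closed at }x. \tag{28}$$

*Proof of (i).* Direct differentiation gives $\|\nabla^2G_i\|\le C_1d_i/\rho_i=1/4$. This Hessian vanishes unless $\rho_i/2<\|x\|_{(i)}<\rho_i$. In that case all later gates are closed, since $\rho_l\le\rho_i/2$ for $l>i$. So at most one $G_i$ has a nonzero Hessian at any point, and

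$$\tfrac34I\preceq\nabla^2f_0\preceq\tfrac54I. \tag{29}$$

The $H_j$ depend on disjoint blocks of variables. The Hessian of $H_j$ is the sum of a positive semidefinite rank-one matrix of norm $O(K^2)$ and a matrix of norm at most $\epsilon\sup\|\nabla^2g\|\le1/4$. Hence $\frac12I\preceq J\preceq C_2K^2I$ for an absolute constant $C_2$. We take $K^2=\kappa/(2C_2)$, which is admissible if $\kappa_0$ is large enough.

*Idle indices.* We need two facts.

(a) A gated index $i$ is idle at $x$ if $(x)_i=d_i$ and gate $i$ is closed. Indeed, the earlier $G_l$ do not involve $(x)_i$, while gate $i$ and, by (28), all later gates are closed. Moreover, the $i$th partial derivative of each $H_j$ vanishes on the whole hyperplane $(x)_i=d_i$, because $\chi'(1)=0$. Thus $(F(x))_i=(x)_i-d_i=0$, and the mixed second derivatives involving $i$ vanish.

(b) The index of $z_j$ is idle at $x$ if $u_j=b\sigma_j$ and $z_j=0$. Indeed, $H_j$ vanishes near $x$, and all gates involving $z_j$ are closed by (28).

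*Proof of (iii).* Consider a zero-respecting sequence with $\inf\|F_k\|=0$. By (i), $\inf\|x_k\|=0$. Hence for each gated $i$ there is a first iteration $k_i$ at which gate $i$ is not closed. By (a) and induction, $(x_k)_i=d_i$ for all $k\le k_i$. By (28), $k_i$ increases strictly with $i$. Write $k_j'$ and $k_j''$ for the iterations associated with $u_j$ and $v_j$, so that

$$k_1'<k_1''<k_2'<\cdots<k_m''.$$

By (b) and induction, $z_j=0$ for all $k\le k_j'$.

At iteration $k_j'$, the components up to $u_j$ have norm less than $b^2\sigma_j/2$. The later components still have their initial values, whose norm is at most $2\sigma_j$. So $\|x_{k_j'}\|\le b^2\sigma_j$. For $l\ge j$, the argument of $\Psi$ in $H_l$ is zero. For $l<j$, we have $|v_l|,|z_l|<b^2\sigma_j/2\le\sigma_l/(2K)$, so that argument is less than $1/2$. Thus every $\nabla H_l$ vanishes at $x_{k_j'}$, and (29) gives

$$\|F_{k_j'}\|\le\tfrac54b^2\sigma_j. \tag{30}$$

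At iteration $k_j''$, we have $|u_j|<b\sigma_j/2$ and $v_j=\sigma_j$, so $g(u_j/\sigma_j,v_j/\sigma_j)=2$. Feasibility gives $Kz_j/\sigma_j\ge-1$. The argument of $\Psi$ in $H_j$ is therefore at least $1$, where $\Psi'=1$. All gates involving $z_j$ are closed by (28). The component of $F$ corresponding to $z_j$ thus equals $z_j+\epsilon K\sigma_j$, and

$$\|F_{k_j''}\|\ge(\epsilon K-1/K)\,\sigma_j\ge\tfrac12\epsilon K\sigma_j. \tag{31}$$

By (30) and (31), the ascent between iterations $k_j'$ and $k_j''$ is at least $\log(2\epsilon K/(5b^2))$. These $m$ intervals are disjoint. Summing over them gives (27) with $c=2\epsilon^2/(25b^4C_2)$. □

Fix one $\kappa\ge\kappa_0$ with $c\kappa>1$. For any bound on $\sum_k\eta_k$, Theorem 5.1 gives a problem with condition number at most $\kappa$ on which PAND fails with spectral, Broyden and exact Newton steps. In particular, the assumption in [11, Theorem 5.4] that the limit is interior cannot be replaced by the assumption that the solution and the starting point are interior.

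The order $n\log\kappa$ of the total ascent in (27) is optimal for zero-respecting sequences.

**Proposition 5.2** *Let Assumption 2.1 hold, with $F$ differentiable and $\Omega$ a box. From each $x_0\in\Omega$, some zero-respecting sequence reaches $\bar x$ in at most $n$ steps, with total ascent at most $n\log(1+L/\mu)$.*

**Proof.** Let $Z_k$ be the union of the supports of $F_0,\ldots,F_k$, and let $\Omega_k$ consist of the points of $\Omega$ that agree with $x_0$ outside $Z_k$. Let $x_{k+1}\in\Omega_k$ solve the variational inequality $F_{k+1}^T(x-x_{k+1})\ge0$ for all $x\in\Omega_k$. A solution exists because $F$ is continuous and strongly monotone [4, Theorem 2.3.3].

Since $x_k\in\Omega_k$, the step $s=x_{k+1}-x_k$ satisfies $\mu\|s\|^2\le-F_k^Ts$. Hence $\|F_{k+1}\|\le(1+L/\mu)\|F_k\|$. If $Z_{k+1}=Z_k$, test the variational inequality at the point of $\Omega_k$ that agrees with $\bar x$ on $Z_k$. This gives $F_{k+1}^T(\bar x-x_{k+1})\ge0$, so $x_{k+1}=\bar x$ by (6). Unless $x_0=\bar x$, the set $Z_0$ is nonempty, so this happens within $n$ steps. □

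## 6 Conclusion

Under constraints, summable tolerances in (2) can prevent convergence even on strongly monotone linear systems. For projected residual steps, no steplength rule repairs this. In the worst case, each unit of net descent in $\log\|F\|$ costs about $1/(4\nu)$ units of ascent when $\nu$ is small. For zero-respecting sequences on boxes, the worst-case total ascent has order $n\log\kappa$ when $\kappa$ is large.

Some questions remain. The maps approaching the constant $4$ are not differentiable on the axis $w=0$, and for linear maps we have only placed the asymptotic constant between $4$ and $26$. We do not know whether a single gradient system in fixed dimension can defeat all summable tolerances and all residual steplengths. Finally, our bounds concern condition (2). Rules that compare with the maximum of several earlier residuals, as in [7], need a separate analysis.
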